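# A Short Proof by Variable Elimination of Mallach's Theorem on Gradient Inequalities for the Maximum Cut Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Quadratic Unconstrained Binary Optimization instances that have no linear term and a symmetric cost matrix with zero row sums, as they arise from the Maximum Cut problem. Mallach proved that adding the gradient inequalities of a diagonal convexification to the standard linearization with triangle inequalities then yields exactly the larger of the linear and the convex quadratic bound. We give a short, self-contained proof of this theorem in its full generality. After the classical change to cut variables, the original variables occur only in constraints that are all weakest at the center of the unit hypercube. They can therefore be eliminated, and the gradient inequalities collapse to a single lower bound on the objective function.

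## 1 Introduction

An instance of Quadratic Unconstrained Binary Optimization (QUBO) consists of a symmetric matrix $A\in\mathbb{R}^{n\times n}$ and a vector $b\in\mathbb{R}^n$, and asks to minimize $\gamma(x):=x^\mathsf{T}Ax+b^\mathsf{T}x$ over $\{0,1\}^n$. The Maximum Cut problem, with arbitrary real edge weights, is the case where $-A$ is the Laplace matrix of the graph and $b=0$. These instances satisfy $Ae=0$, where $e$ is the all-ones vector.

Lower bounds on the optimum are commonly obtained by linear programming (LP) after linearizing $\gamma$, or by quadratic programming (QP) after convexifying it. Mallach [6] combines the two by adding gradient inequalities of the convexified function to the LP. In his experiments, this improves on both bounds for several benchmark instances. His main theorem [6, Theorem 3] states that no such improvement occurs if $Ae=0$ and $b=0$, the convexification is diagonal, and the LP is the standard linearization with triangle inequalities.

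In this paper, we show that the theorem can be read off from the two programs after one substitution. The reason is that a single vector, which vanishes under the hypotheses, is both the coefficient of $x$ in the substituted objective and the gradient of the convexified function at $\frac12e$. The proof requires no symmetry argument and no case distinction, and it gives the equality directly rather than as two inequalities. It does not rely on any result from [6] or the other references.

Section 2 defines the relaxations and reviews the earlier proof and the origin of the tools. Section 3 contains the new proof and compares it with the earlier one, and Section 4 concludes.

## 2 Preliminaries and Related Work

We adopt the notation of [6]. All matrices are real and symmetric, and $\langle Q,X\rangle:=\sum_{i,j}Q_{ij}X_{ij}$.

### 2.1 The Convex Quadratic Relaxation

A *diagonal convexification* of $\gamma$ is a function

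$$f(x):=x^\mathsf{T}Qx+c^\mathsf{T}x\qquad\text{with } Q=A+\mathrm{Diag}(u)\succeq0 \text{ and } c=b-u$$

for some $u\in\mathbb{R}^n$. The method of Billionnet and Elloumi [1] provides one choice of $u$, but any choice with $Q\succeq0$ is allowed here. The QP bound is $f^*_{\mathrm{QP}}:=\min\{f(x):x\in[0,1]^n\}$.

### 2.2 The Linear Relaxation and Gradient Inequalities

Replacing $xx^\mathsf{T}$ by a matrix variable $X$ turns $f$ into the linear function

$$g(x,X):=\langle Q,X\rangle+c^\mathsf{T}x.$$

The polytope $P_{\mathrm{Lin}}$ of the standard linearization consists of the pairs $(x,X)$ with all entries in $[0,1]$ that satisfy $\mathrm{diag}(X)=x$ and the McCormick inequalities [7]

$$X_{ij}\le x_i,\qquad X_{ij}\le x_j,\qquad X_{ij}\ge0,\qquad X_{ij}\ge x_i+x_j-1\tag{1}$$

for all $i\ne j$. The set $P_{\mathrm{Tr}}$ is defined by the triangle inequalities [8]

$$X_{ij}+X_{ik}-X_{jk}-x_i\le0,\qquad x_i+x_j+x_k-X_{ij}-X_{ik}-X_{jk}\le1\tag{2}$$

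for all distinct $i,j,k$. The gradient inequalities define the set

$$S_\nabla:=\{(x,X): g(x,X)\ge f(y)+\nabla f(y)^\mathsf{T}(x-y)\text{ for all }y\in[0,1]^n\}.$$

The two programs to be compared are

$$\begin{aligned}
g^*_{\mathrm{Lin+Tr}}&:=\min\{g(x,X):(x,X)\in P_{\mathrm{Lin}}\cap P_{\mathrm{Tr}}\},\\
g^*_{\nabla+\mathrm{Lin+Tr}}&:=\min\{g(x,X):(x,X)\in P_{\mathrm{Lin}}\cap P_{\mathrm{Tr}}\cap S_\nabla\}.
\end{aligned}$$

### 2.3 The Earlier Proof and Cut Variables

The only earlier proof of the theorem that we know of is the one in [6, Section 3.5]. It lifts the complementation $x\mapsto e-x$ to the pairs $(x,X)$, notes that this map preserves $P_{\mathrm{Lin}}\cap P_{\mathrm{Tr}}$, and computes that it preserves $g$. Averaging an LP optimum with its complement gives an optimum with $x=\frac12e$. A second feasible point, $(\frac12e,\frac12ee^\mathsf{T})$, is then evaluated. Finally, two cases are treated according to which bound is larger, one of them by an explicit interpolation between the two points. A similar averaging of the two sides of a cut appears in work on McCormick relaxations by Luedtke, Namazifar and Linderoth [5] and by Boland et al. [2].

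Our tool is instead the substitution $D_{ij}=x_i+x_j-2X_{ij}$. For binary $x$ and $X=xx^\mathsf{T}$, the entry $D_{ij}$ indicates whether $i$ and $j$ lie on different sides of the cut given by $x$. This is the classical covariance map, and its effect on (1) and (2) is well known, see De Simone [3] and Deza and Laurent [4]. We also keep two observations from [6]: the gradient inequalities amount to $g(x,X)\ge f(x)$ (cf. Proposition 1 there), and $\frac12e$ minimizes $f$ if $Ae=0$ and $b=0$ (Lemma 1 there). All of these facts are verified below.

## 3 Gradient Inequalities and the Maximum Cut Problem

### 3.1 The Relaxations in Cut Variables

We first rewrite both programs. This step does not need any assumption on $Ae$ or $b$.

**Lemma 1.** *Let $Q\succeq0$. Under the invertible substitution $X_{ij}=\frac12(x_i+x_j-D_{ij})$ for all $i,j$, we have*

$$g(x,X)=(Qe+c)^\mathsf{T}x-\tfrac12\langle Q,D\rangle,\tag{3}$$

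*and $P_{\mathrm{Lin}}\cap P_{\mathrm{Tr}}$ is described by*

$$|x_i-x_j|\le D_{ij}\le1-|x_i+x_j-1|\qquad\text{for all }i,j,\tag{4}$$

$$\mathrm{diag}(D)=0,\qquad\text{and}\qquad D_{jk}\le D_{ij}+D_{ik},\quad D_{ij}+D_{ik}+D_{jk}\le2\quad\text{for all distinct }i,j,k.\tag{5}$$

*A point of this polytope lies in $S_\nabla$ if and only if $f(x)\le g(x,X)$.*

*Proof.* Equation (3) holds because $\frac12\sum_{i,j}Q_{ij}(x_i+x_j)=(Qe)^\mathsf{T}x$.

The equation $X_{ii}=x_i$ becomes $D_{ii}=0$, and the left-hand sides in (2) become $\frac12(D_{jk}-D_{ij}-D_{ik})$ and $\frac12(D_{ij}+D_{ik}+D_{jk})$. This gives (5). The inequalities (1) become, in order,

$$D_{ij}\ge x_j-x_i,\qquad D_{ij}\ge x_i-x_j,\qquad D_{ij}\le x_i+x_j,\qquad D_{ij}\le2-x_i-x_j,$$

which is (4) for $i\ne j$. For $i=j$ and $D_{ii}=0$, (4) says $0\le x_i\le1$. The bounds $0\le X\le1$ follow from these constraints.

Finally, by convexity, $f(y)+\nabla f(y)^\mathsf{T}(x-y)\le f(x)$ for all $y$, with equality for $y=x\in[0,1]^n$. □

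### 3.2 Eliminating the Original Variables

**Theorem 2** (Mallach [6, Theorem 3])**.** *Let $A$ be symmetric with $Ae=0$, and let $b=0$. Let $u\in\mathbb{R}^n$ be such that $Q=A+\mathrm{Diag}(u)\succeq0$, and let $c=b-u$. Then*

$$g^*_{\nabla+\mathrm{Lin+Tr}}=\max\{g^*_{\mathrm{Lin+Tr}},\,f^*_{\mathrm{QP}}\}.$$

*Proof.* We have $Qe+c=Ae+b=0$, so the objective (3) is $\ell(D):=-\frac12\langle Q,D\rangle$. Also $\nabla f(\frac12e)=Qe+c=0$, so $\frac12e$ minimizes the convex function $f$, and $f(\frac12e)=f^*_{\mathrm{QP}}$.

By Lemma 1, $x$ now enters the two programs only through upper bounds, depending on $D$ alone, on the quantities

$$|x_i-x_j|,\qquad|x_i+x_j-1|,\qquad f(x).$$

The choice $x=\frac12e$ minimizes all of them at once, so we may fix $x=\frac12e$ in both programs. With the polytope $M:=\{D: 0\le D\le1,\ D\text{ satisfies (5)}\}$, this leaves

$$g^*_{\mathrm{Lin+Tr}}=\min\{\ell(D):D\in M\},\qquad g^*_{\nabla+\mathrm{Lin+Tr}}=\min\{\ell(D):D\in M,\ \ell(D)\ge f^*_{\mathrm{QP}}\}.$$

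The set $\ell(M)$ is a closed interval with left endpoint $g^*_{\mathrm{Lin+Tr}}$, and it contains $\ell(0)=0=f(0)\ge f^*_{\mathrm{QP}}$. Its least element that is at least $f^*_{\mathrm{QP}}$ is therefore $\max\{g^*_{\mathrm{Lin+Tr}},f^*_{\mathrm{QP}}\}$. □

### 3.3 Relation to the Earlier Proof

In the original coordinates, moving $x$ to $\frac12e$ while keeping $D$ fixed leads to the same point as the averaging in [6]. In cut variables, however, the objective and the triangle inequalities do not contain $x$, so there is nothing to check about them when $x$ moves. This removes the complement map, both invariance statements and the averaging step. The fact that $\ell(M)$ is an interval containing $0$ takes the place of the second feasible point, the interpolation weight and the two cases. Since the elimination preserves both optimal values, the separate lower bound from [6, Proposition 2] is not needed either.

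The proof also shows how little is used about the triangle inequalities. It applies unchanged if they are replaced, in both programs, by any finite system of linear inequalities in $D$ alone that is satisfied by $D=0$. Examples are the empty system and any finite family of valid inequalities for the cut polytope of the complete graph on $\{1,\dots,n\}$.

## 4 Conclusion

We have reproved Mallach's theorem by changing to cut variables and eliminating the original ones. For $Ae=0$, $b=0$ and any diagonal convexification, the entire family of gradient inequalities acts on the cut variables of $P_{\mathrm{Lin}}\cap P_{\mathrm{Tr}}$ as the single constraint $\ell(D)\ge f^*_{\mathrm{QP}}$. This constraint bounds the objective itself, which explains why it can raise the LP bound to the QP bound but no further.
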